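\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exact and Almost Exact Lower Bounds on Depth of Decision Trees for Decision Rule Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision tree can often recognize the realizable rules of a decision rule system after querying a small part of its attributes. We study the least possible depth of such a tree among systems with $n$ attributes, maximum rule length $d$, and maximum number of attribute values $k$. Durdymyradov and Moshkov considered ten functions of this kind and determined six. For the other four, their bounds differ, for large $n$, by a factor of about $k/(k-1)$ or $2d$. We find three of these four functions exactly, for all $n$, $d$, and $k$. They correspond to both variants of the problem All Rules and to the extended problem All Decisions for reduced systems. We find the fourth, which corresponds to the extended problem Some Rules for reduced systems, with additive error at most $1$ if $k\ge2$ and at most $2$ if $k=1$.
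\end{abstract}

\section{Introduction}\label{S1}

Decision rules and decision trees are two basic interpretable models, and it is natural to ask how efficiently a tree can evaluate a given set of rules. Three lines of work bear on this question.

\begin{itemize}
\item In the syntactic approach, introduced by Moshkov \cite{M98,M01}, the rule system is the only information available. Durdymyradov and Moshkov \cite{DM} bounded the depth of the resulting trees in terms of the parameters of the system. The approach is developed further in the books \cite{Book1,Book2}.

\item If every attribute has only one value in the rules, then the left-hand sides form a monotone DNF. Wegener's monotone address function \cite{Weg} has many variables and small depth. Wellens \cite{Wel} proved that a monotone function of depth $h$ has at most $2^{h-2}+2$ relevant variables. These results do not involve the length of the terms.

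\item Bollob\'as \cite{Bol} bounded the number of pairs in an intersecting set-pair system, and Lov\'asz \cite{Lov} brought exterior algebra into this subject. Tuza \cite{Tuz} bounded the number of points in such a system; see \cite{IKLLS} for recent progress.
\end{itemize}

Given a rule system and a tuple of attribute values, one may look for all realizable rules ($AR$), for all their decisions ($AD$), or for some realizable rule ($SR$). In the extended variants $EAR$, $EAD$, and $ESR$, an attribute may also take a value that appears in no rule. Fix the number of attributes $n$, the maximum rule length $d$, and the maximum number of values of an attribute $k$. The largest value of the minimum tree depth was found in \cite{DM} for each problem. The smallest value is the subject of Theorem 2 of \cite{DM}, which leaves four functions undetermined. It gives
\begin{equation}\label{old1}
\max\Big\{d,\frac{n(k-1)}{k^d}\Big\}\le h_{AR}(n,d,k)\le h_{EAR}(n,d,k)\le d+\frac{n}{k^{d-1}}
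\end{equation}
for $d,k\ge2$, and, for reduced systems and $C\in\{EAD,ESR\}$,
\begin{equation}\label{old2}
\max\Big\{d,\frac{(nk)^{1/d}}{k}-d\Big\}\le h^R_{C}(n,d,k)\le 2d\Big\lceil\frac{(nk)^{1/d}}{k}\Big\rceil .
\end{equation}
We are not aware of sharper bounds for general $n$, $d$, and $k$.

In this paper, for all positive integers $n,d,k$ with $d\le n$, we determine $h_{AR}(n,d,k)$, $h_{EAR}(n,d,k)$, and $h^R_{EAD}(n,d,k)$ exactly. We also show that $h^R_{ESR}(n,d,k)$ is one of two explicit consecutive integers if $k\ge2$, and one of three if $k=1$. It follows that, for fixed $d\ge2$ and $k$, the two functions in (\ref{old2}) are not asymptotically equal.

The problem $ESR$ takes most of the work. The main step is a property of monotone Boolean functions, proved with exterior algebra: if the depth is at most $h$, then every minterm $T$ and every $z\in T$ admit a transversal of size at most $h-|T|+1$ that avoids $T\setminus\{z\}$. This allows us to apply the set-pair method with pairs whose \emph{total} size is bounded by the depth.

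Section \ref{S2} fixes the terminology, and Section \ref{S3} collects auxiliary statements. The bounds are proved in Section \ref{S4} and summarized there in Theorem \ref{T1}. Section \ref{S5} concludes the paper.

\section{Main Definitions and Notation}\label{S2}

We recall the model of \cite{DM} and then introduce the functions in which our results are expressed.

\subsection{Decision Rule Systems}

\begin{definition}
A \emph{decision rule} $r$ of \emph{length} $m\ge0$ has the form
\[
(a_{i_1}=\delta_1)\wedge\cdots\wedge(a_{i_m}=\delta_m)\rightarrow\sigma,
\]
with distinct attributes $a_{i_j}$ and nonnegative integers $\delta_j,\sigma$. The number $\sigma$ is its \emph{decision}. We write $A(r)$ for its set of attributes and $K(r)$ for its set of equations. A finite nonempty set $S$ of rules is a \emph{decision rule system}.
\end{definition}

Let $A(S)$ be the set of attributes occurring in $S$, let $n(S)=|A(S)|$, and let $d(S)$ be the largest length of a rule. We consider only systems with $n(S)>0$. For $a\in A(S)$, let $V_S(a)$ be the set of values with which $a$ occurs, and put $k(S)=\max_a|V_S(a)|$. The symbol $*$ stands for any other value. Put
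\[
V(S)=\prod_{a\in A(S)}V_S(a),\qquad EV(S)=\prod_{a\in A(S)}(V_S(a)\cup\{*\}).
\]
A rule is \emph{realizable} for a tuple from $EV(S)$ if the tuple satisfies all its equations.

\begin{definition}
The system $S$ is \emph{$SR$-reduced} if it has no rules $r,r'$ with $K(r')\subsetneq K(r)$. It is \emph{$AD$-reduced} if it has no such rules with the same decision.
\end{definition}

\subsection{Decision Trees}

A \emph{decision tree over $S$} is a finite rooted tree whose terminal nodes are labeled with subsets of $S$ and whose other nodes, called \emph{working}, are labeled with attributes from $A(S)$. In an \emph{o-tree}, a node labeled with $a$ has one outgoing edge for each element of $V_S(a)$. In an \emph{e-tree}, it has one more edge, labeled with $*$. The \emph{depth} is the largest number of working nodes on a path.

For a path $\xi$ from the root to a terminal node, let $K(\xi)$ be the set of equations read along $\xi$, and let $\tau(\xi)$ be the terminal label. A set of equations is \emph{consistent} if it gives no attribute two different values. We say that $\xi$ \emph{confirms} a rule $r$ if $K(r)\subseteq K(\xi)$, and \emph{refutes} $r$ if $K(r)\cup K(\xi)$ is inconsistent.

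\begin{definition}
Let $C\in\{AR,AD,SR\}$. An o-tree \emph{solves} $C(S)$, and an e-tree \emph{solves} $EC(S)$, if every root-to-terminal path $\xi$ with consistent $K(\xi)$ confirms all rules of $\tau(\xi)$ and satisfies the following condition:
\begin{itemize}
\item for $C=AR$, it refutes all rules outside $\tau(\xi)$;
\item for $C=AD$, it refutes all rules whose decisions do not occur in $\tau(\xi)$;
\item for $C=SR$, it refutes all rules if $\tau(\xi)=\emptyset$.
\end{itemize}
\end{definition}

For each of these six problems $C$, let $h_C(S)$ be the minimum depth of a tree solving $C(S)$. Repeated queries can be removed, so we assume that no attribute occurs twice on a path.

\subsection{Functions Characterizing Depth of Decision Trees}

Throughout, $n,d,k$ are positive integers with $d\le n$, and $E_k=\{0,\ldots,k-1\}$.

\begin{definition}
The number $h_C(n,d,k)$ is the minimum of $h_C(S)$ over systems with $n(S)=n$, $d(S)=d$, and $k(S)=k$. The numbers $h^R_{EAD}(n,d,k)$ and $h^R_{ESR}(n,d,k)$ are the corresponding minima over $AD$-reduced and $SR$-reduced systems, respectively.
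\end{definition}

For integers $h>j\ge0$ and for $h\ge d$, respectively, put
\[
G(h,j)=\max_{j\le m<h}(h-m)\binom mj,\qquad
M(h,d,k)=\max_{0\le j<d}k^jG(h,j).
\]

\begin{definition}\label{Dl}
For integers $h\ge d$, let
\begin{align*}
N_1(h,d,k)&=\sum_{i=0}^{d-2}k^i+(h-d+1)k^{d-1},\\
N_2(h,d,k)&=\sum_{j=1}^{d}\binom hj k^{j-1},\\
N_3(h,d,k)&=\sum_{i=0}^{d-1}M(h-i,d-i,k).
\end{align*}
For $t=1,2,3$, let $\ell_t(n,d,k)$ be the least integer $h\ge d$ with $N_t(h,d,k)\ge n$.
\end{definition}

These integers exist because $N_t(h,d,k)\ge h$.

\section{Auxiliary Statements}\label{S3}

We use two known results.

\begin{lemma}[{\cite[Section 2.3, Lemmas 3 and 8]{DM}}]\label{Lold}
Every system $S$ satisfies $d(S)\le h_{AR}(S)\le h_{EAR}(S)$ and $h_{ESR}(S)\le n(S)$. If $C\in\{AD,SR\}$ and $S$ is $C$-reduced, then $h_{EC}(S)\ge d(S)$. There is an $SR$-reduced system with any given parameters $n,d,k$.
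\end{lemma}

\begin{lemma}[Bollob\'as \cite{Bol}]\label{LBol}
Let $(X_i,Y_i)$, $i\in J$, be finitely many pairs of finite sets such that $X_i\cap Y_l=\emptyset$ if and only if $i=l$. Then
$\sum_{i\in J}\binom{|X_i|+|Y_i|}{|X_i|}^{-1}\le1$.
\end{lemma}

The next three lemmas concern a monotone Boolean function $f$ on a finite set of variables $U$. We identify an input with its set of ones. A \emph{minterm} is an inclusion-minimal set $T$ with $f(T)=1$. A \emph{transversal} is a subset of $U$ that meets every $X$ with $f(X)=1$. Let $\mu(f)$ be the fraction of inputs on which $f=1$. The \emph{depth} of $f$ is the minimum depth of a binary decision tree computing it.

Let $f$ have depth at most $h$, where $|U|\ge h$. As in the method of Lov\'asz \cite{Lov}, take a real space $W$ of dimension $h$ and vectors $e_x\in W$, $x\in U$, any $h$ of which are linearly independent. Let $e_X$ be the product of the vectors $e_x$, $x\in X$, in the exterior algebra $\Lambda W$, in a fixed order. Signs will play no role. We have $e_X\wedge e_Y\ne0$ if and only if $X\cap Y=\emptyset$ and $|X|+|Y|\le h$. Put
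\[
I(f,W)=\operatorname{span}\{e_X:f(X)=1\}.
\]
Since $f$ is monotone and the vectors $e_x$ span $W$, this is a graded ideal of $\Lambda W$.

\begin{lemma}\label{Ldim}
In this setting, the following statements hold.

(a) $\dim I(f,W)=2^h\mu(f)$.

(b) If $|X|\le h$ and $e_X\notin I(f,W)$, then $f$ has a transversal of size $h-|X|$ disjoint from $X$.
\end{lemma}

\begin{proof}
By adding superfluous queries, choose a tree for $f$ in which every root-to-terminal path $\xi$ queries exactly $h$ distinct variables. Let $X_\xi$ and $Y_\xi$ be the sets of variables answered with $1$ and $0$ on $\xi$. If $\xi$ outputs $1$, then $f(X_\xi)=1$. If it outputs $0$, then $f(U\setminus Y_\xi)=0$, so $Y_\xi$ is a transversal.

Fix $j$ and consider the $\binom hj$ paths with $|X_\xi|=j$. We have $e_{X_\xi}\wedge e_{Y_\xi}\ne0$. If $\xi$ takes the answer $1$ at the node where it separates from another path $\eta$, then $e_{X_\xi}\wedge e_{Y_\eta}=0$. Order the paths lexicographically by their answers. The matrix $(e_{X_\xi}\wedge e_{Y_\eta})$, with entries in $\Lambda^hW\cong\mathbb R$, is then triangular with nonzero diagonal. Hence the elements $e_{X_\xi}$ form a basis of $\Lambda^jW$, and the elements $e_{Y_\xi}$ form a basis of $\Lambda^{h-j}W$.

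Suppose that $c_j$ of these paths output $1$. The space $I(f,W)\cap\Lambda^jW$ contains the corresponding $c_j$ elements $e_{X_\xi}$. It is contained in
\[
\{\alpha\in\Lambda^jW:\ \alpha\wedge e_{Y_\eta}=0\text{ for all $\eta$ with $|X_\eta|=j$ that output }0\},
\]
which has dimension $c_j$. Therefore the two spaces coincide. This gives (b), and (a) follows from $\sum_jc_j=2^h\mu(f)$.
\end{proof}

\begin{lemma}\label{Lind}
In the same setting, let $|U|>h$ and let $T$ be a minterm of $f$. Then $e_T$ is not a linear combination of the elements $e_X$ with $f(X)=1$ and $X\ne T$.
\end{lemma}

\begin{proof}
We use induction on $h$. If $f$ is constant, in particular if $h=0$, then $T=\emptyset$. In this case $e_T=1$, while all other $e_X$ lie in positive degrees.

Otherwise, let $x$ be the root variable of a tree of depth at most $h$ for $f$. The functions $f_0(X)=f(X)$ and $f_1(X)=f(X\cup\{x\})$ on $U\setminus\{x\}$ have depth at most $h-1$, and $f_0\le f_1$. Let $W'=W/\langle e_x\rangle$, and let $\pi:\Lambda W\to\Lambda W'$ be the natural homomorphism. Any $h-1$ of the vectors $\pi e_y$, $y\ne x$, are independent, so the inductive hypothesis applies to $f_0$ and $f_1$ in $W'$. Recall that $\pi\alpha=0$ if and only if $e_x\wedge\alpha=0$.

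Put $I_0=I(f_0,W)$. We first show that
\begin{equation}\label{ker}
I_0\cap\ker\pi=e_x\wedge I_0.
\end{equation}
The right side is contained in the left, because $I_0$ is an ideal. We have $\pi I_0=I(f_0,W')$. Lemma \ref{Ldim}(a), applied in $W$ and in $W'$, gives $\dim I_0=2^h\mu(f_0)$ and $\dim\pi I_0=2^{h-1}\mu(f_0)$. So the left side has dimension $2^{h-1}\mu(f_0)$. The right side is isomorphic to $\pi I_0$ and has the same dimension. This proves (\ref{ker}).

Suppose that $e_T$ is a combination of the stated kind. If $x\notin T$, then $T$ is a minterm of $f_0$. Applying $\pi$ removes all terms with $x\in X$ and contradicts the inductive hypothesis.

Let $x\in T$. Then $T'=T\setminus\{x\}$ is a minterm of $f_1$, and $f_0(T')=0$. Hence $I_0$ is contained in the space
\[
H=\operatorname{span}\{e_X:X\subseteq U\setminus\{x\},\ f_1(X)=1,\ X\ne T'\}.
\]
Collecting the terms that contain $x$, we obtain $e_x\wedge(e_{T'}-\alpha)\in I_0$ for some $\alpha\in H$. By (\ref{ker}), this element equals $e_x\wedge\beta$ with $\beta\in I_0$. Thus $\pi e_{T'}=\pi(\alpha+\beta)\in\pi H$, which contradicts the inductive hypothesis for $f_1$.
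\end{proof}

\begin{lemma}\label{Lkey}
Let $f$ be a monotone Boolean function of depth at most $h$, let $T$ be a minterm of $f$, and let $z\in T$. Then $f$ has a transversal of size at most $h-|T|+1$ disjoint from $T\setminus\{z\}$.
\end{lemma}

\begin{proof}
Add dummy variables so that $|U|>h$; they can be deleted from the transversal at the end. Choose $W$ and the vectors as above, and put $T'=T\setminus\{z\}$. By Lemma \ref{Lind}, $e_T\neq0$, so $|T|\le h$.

Suppose that $e_{T'}\in I(f,W)$. Then $e_{T'}$ is a combination of elements $e_X$ with $f(X)=1$ and $|X|=|T|-1$. None of these sets $X$ is contained in $T$. Multiplying by $e_z$ therefore contradicts Lemma \ref{Lind}. So $e_{T'}\notin I(f,W)$, and Lemma \ref{Ldim}(b) applies.
\end{proof}

We finish this section with two numerical inequalities.

\begin{lemma}\label{LG}
Let $h>j\ge0$. Then

(a) $\sum_{i=0}^j2^{-i}G(h-i,j-i)\le G(h+1,j)$.

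(b) If $h\ge2j+2$, then $\sum_{i=0}^jG(h-i,j-i)\le G(h+2,j)$.
\end{lemma}

\begin{proof}
Since $G(h,0)=h$, both statements hold for $j=0$. By induction on $j$, it suffices to prove for $j\ge1$ that
\begin{align}
G(h,j)+\tfrac12G(h,j-1)&\le G(h+1,j),\label{P1}\\
G(h,j)+G(h+1,j-1)&\le G(h+2,j)\quad\text{if }h\ge2j+2.\label{P2}
\end{align}
For $j=1$, these follow from $G(h,1)=\lfloor h^2/4\rfloor$. Let $j\ge2$.

Write $G(h,j)=w\binom mj$ with $w+m=h$. Increasing $w$ or $m$ by one shows that $1-G(h,j)/G(h+1,j)$ is at least $\frac1{w+1}$ and at least $\frac j{m+1}$. The larger of these fractions is at least $\frac{j+1}{h+2}$. Hence
\begin{equation}\label{G1}
G(h,j)\le\Big(1-\frac{j+1}{h+2}\Big)G(h+1,j).
\end{equation}

Now write $G(h,j-1)=w\binom m{j-1}$ with $w+m=h$. By maximality, $(w-1)\binom{m+1}{j-1}\le w\binom m{j-1}$. This means that $w(j-1)\le m+1$, so $m+1\ge(h+1)(j-1)/j$. Also, $G(h+1,j)\ge w\binom{m+1}j=\frac{m+1}jG(h,j-1)$. Since $j^2/(j-1)\le\frac43(j+1)$, we obtain
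\begin{equation}\label{G2}
G(h,j-1)\le\frac43\cdot\frac{j+1}{h+1}\,G(h+1,j).
\end{equation}

Inequality (\ref{P1}) follows from (\ref{G1}), (\ref{G2}), and $\frac2{3(h+1)}\le\frac1{h+2}$. For (\ref{P2}), put $x=\frac{j+1}{h+3}\le\frac12$. Two applications of (\ref{G1}) give $G(h,j)\le(1-x)^2G(h+2,j)$. Since $h\ge6$, inequality (\ref{G2}) gives $G(h+1,j-1)\le\frac32x\,G(h+2,j)$. Finally, $(1-x)^2+\frac32x\le1$ for $0\le x\le\frac12$.
\end{proof}

\section{Unimprovable Lower Bounds}\label{S4}

For each problem, we first bound the number of attributes of a system with given depth, and then construct systems with prescribed parameters.

The first two constructions attach attributes to words over $E_k\cup\{*\}$. If each proper prefix $v$ of a word $u$ carries an attribute $a_v$, we put
\[
K_u=\{a_v=\delta:\ \delta\in E_k\text{ and }v\delta\text{ is a prefix of }u\}.
\]
The word consisting of $d-1$ zeros is denoted by $0^{d-1}$.

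\subsection{Values of $h_{AR}(n,d,k)$ and $h_{EAR}(n,d,k)$}

\begin{lemma}\label{LAR}
$h_{AR}(n,d,k)=h_{EAR}(n,d,k)=\ell_1(n,d,k)$.
\end{lemma}

\begin{proof}
Let $S$ have parameters $n,d,k$, and let an o-tree of depth $h$ solve $AR(S)$. By Lemma \ref{Lold}, $h\ge d$. Run the tree on a uniformly random tuple from $V(S)$. Let $r\in S$ and $a\in A(r)$. With probability at least $k^{1-d}$, the tuple satisfies all equations of $r$ that do not involve $a$. In this event, the path cannot confirm or refute $r$ without querying $a$. So each attribute is queried with probability at least $k^{1-d}$.

At most $p=\sum_{i=0}^{d-2}k^i$ nodes lie at distance at most $d-2$ from the root. At least $n-p$ attributes label none of these nodes, and a path queries at most $h-d+1$ such attributes. Taking expectations, we get $(n-p)k^{1-d}\le h-d+1$, that is, $n\le N_1(h,d,k)$. Thus $h_{AR}(n,d,k)\ge\ell_1(n,d,k)$.

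Conversely, let $h=\ell_1(n,d,k)$. Give capacity $1$ to each word over $E_k$ of length less than $d-1$, and capacity $h-d+1$ to each word over $E_k$ of length $d-1$. The total capacity is $N_1(h,d,k)\ge n\ge d$. We can therefore place $n$ distinct attributes on words, within the capacities, so that the occupied words form a prefix-closed set containing $0^{d-1}$. For each attribute $a$ placed on a word $u$ and each $\delta\in E_k$, take the rule with equations $K_u\cup\{a=\delta\}$ and decision $0$. The resulting system $S$ has parameters $n,d,k$.

The e-tree maintains a word $x$, initially empty. If $x$ is not occupied, it stops. Otherwise it queries the attributes on $x$. It then stops if $|x|=d-1$, and appends the answer to $x$ and repeats if $|x|<d-1$. It outputs the confirmed rules and makes at most $h$ queries.

Consider a rule arising from a word $u$. If $x$ reaches $u$, all attributes of this rule are queried. If not, an equation of $K_u$ is contradicted. So the tree solves $EAR(S)$, and $h_{EAR}(n,d,k)\le h$. The inequality $h_{AR}\le h_{EAR}$ completes the proof.
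\end{proof}

\subsection{Value of $h^R_{EAD}(n,d,k)$}

The number of words over $E_k\cup\{*\}$ of length less than $h$ with at most $d-1$ letters from $E_k$ is
\begin{equation}\label{words}
\sum_{t=0}^{h-1}\sum_{j=0}^{d-1}\binom tjk^j=\sum_{j=0}^{d-1}\binom h{j+1}k^j=N_2(h,d,k).
\end{equation}

\begin{lemma}\label{LAD}
$h^R_{EAD}(n,d,k)=\ell_2(n,d,k)$.
\end{lemma}

\begin{proof}
Let $S$ be $AD$-reduced with parameters $n,d,k$, and let an e-tree of depth $h$ solve $EAD(S)$. Then $h\ge d$. For $r\in S$, consider the path $\xi$ of the tuple that satisfies $K(r)$ and equals $*$ outside $A(r)$. This path does not refute $r$, so it confirms a rule $r'$ with the same decision. Then $K(r')\subseteq K(r)$, and equality holds because $S$ is reduced.

Hence every attribute of $r$ labels a node of $\xi$, and at most $d-1$ edges before that node have labels other than $*$. By (\ref{words}), the tree has at most $N_2(h,d,k)$ working nodes of this kind. Thus $h\ge\ell_2(n,d,k)$.

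Conversely, let $h=\ell_2(n,d,k)$. Among the words counted in (\ref{words}), choose a prefix-closed set $B$ of $n$ words containing $0^{d-1}$. Give each $u\in B$ its own attribute $a_u$ and its own decision $\sigma_u$. Whenever $u\in B$, the word $v{*}$ is a prefix of $u{*}$ (possibly $v=u$), and $\delta\in E_k$, take the rule
\[
r(u,v,\delta)\quad\text{with equations }K_v\cup\{a_v=\delta\}\text{ and decision }\sigma_u .
\]
The resulting system $S$ has parameters $n,d,k$. Since $v$ is followed by $*$ in $u{*}$, the equation $a_v=\delta$ occurs in no other rule with decision $\sigma_u$. So $S$ is $AD$-reduced.

The e-tree starts with the empty word $x$. While $x\in B$, it queries $a_x$ and appends the answer to $x$. It then outputs the confirmed rules. Its depth is at most $h$.

Let $x$ be the final word, and let $u\in B$. If $u{*}$ is a prefix of $x$, then all rules with decision $\sigma_u$ are refuted. Otherwise, since all proper prefixes of $u{*}$ belong to $B$, the words $x$ and $u{*}$ have different letters immediately after a common prefix $y$. There are two cases.
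\begin{itemize}
\item The letter in $u{*}$ is $*$, and the letter in $x$ is $\delta\in E_k$. Then $r(u,y,\delta)$ is confirmed.
\item The letter in $u{*}$ is $\varepsilon\in E_k$. Then a rule $r(u,v,\delta)$ with $|v|<|y|$ is refuted by the answer $a_v=*$. Every other rule with decision $\sigma_u$ contains $a_y=\varepsilon$ and is also refuted.
\end{itemize}
Therefore the tree solves $EAD(S)$.
\end{proof}

\subsection{Bounds on $h^R_{ESR}(n,d,k)$}

Let $F$ be a set of rules. An attribute of a rule $r\in F$ is \emph{private in $F$} if it occurs in no other rule of $F$.

\begin{lemma}\label{Lpriv}
Let $S$ be $SR$-reduced, with $d(S)=d$, $k(S)=k$, and $h_{ESR}(S)=h$. Let $1\le s\le d$, and let every rule of a set $F\subseteq S$ have at least $s$ attributes private in $F$. Then $|F|\le M(h-s+1,d-s+1,k)$.
\end{lemma}

\begin{proof}
Put $h'=h-s+1$. Mark exactly $s$ private attributes in each rule of $F$, and call the set of its remaining equations its \emph{core}. No core involves a marked attribute. Let $C_1,\ldots,C_p$ be the distinct inclusion-maximal cores. Let $r_i\in F$ have core $C_i$, let $X_i$ be the set of attributes of $C_i$, and put $j_i=|X_i|\le d-s$. Attach each rule of $F$ to one of the sets $C_i$ containing its core. If $w_i$ rules are attached to $C_i$, then $w_i\ge1$ and $\sum_iw_i=|F|$.

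Choose a random tuple $\bar\delta\in V(S)$ as follows. A marked attribute receives its value in the unique rule of $F$ containing it. The other attributes receive independent uniform values. Let $J$ be the set of indices $i$ such that $\bar\delta$ satisfies $C_i$. Then $\Pr[i\in J]\ge k^{-j_i}$. For $i\in J$, all rules attached to $C_i$ are realizable for $\bar\delta$.

Fix $\bar\delta$. For $X\subseteq A(S)$, put $f(X)=1$ if $A(r)\subseteq X$ for some $r\in S$ realizable for $\bar\delta$, and put $f(X)=0$ otherwise. Thus $f(X)$ tells whether some rule is realizable for the tuple that equals $\bar\delta$ on $X$ and $*$ elsewhere. Hence $f$ is monotone and has depth at most $h$. Since $S$ is $SR$-reduced, $A(r)$ is a minterm of $f$ for each $r$ realizable for $\bar\delta$.

Let $i\in J$. Apply Lemma \ref{Lkey} to $A(r_i)$ and one of its marked attributes. We obtain a transversal $Y$ with $Y\cap X_i=\emptyset$ and $|Y|\le h'-j_i$. Change it in two ways.
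\begin{itemize}
\item Each rule attached to $C_i$ has all its unmarked attributes in $X_i$, so $Y$ contains one of its marked attributes. Delete these $w_i$ distinct attributes.
\item For each $l\in J\setminus\{i\}$ with $Y\cap X_l=\emptyset$, the set $Y$ contains a marked attribute of $r_l$. It has not been deleted, since $r_l$ is attached to $C_l$. Replace it with an element of $X_l\setminus X_i$. Such an element exists because $C_l\not\subseteq C_i$ and $\bar\delta$ satisfies both cores.
\end{itemize}
The resulting set $Y_i$ avoids $X_i$, meets $X_l$ for all $l\in J\setminus\{i\}$, and satisfies $j_i+|Y_i|\le h'-w_i$. In particular, $j_i\le h'-w_i$ for every $i\le p$, since every index belongs to $J$ with positive probability. By Lemma \ref{LBol},
\[
\sum_{i\in J}\binom{h'-w_i}{j_i}^{-1}\le1 .
\]
Taking the expectation over $\bar\delta$, we obtain
\[
1\ge\sum_{i=1}^p\frac{w_i}{k^{j_i}\,w_i\binom{h'-w_i}{j_i}}
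\ge\sum_{i=1}^p\frac{w_i}{k^{j_i}G(h',j_i)}
\ge\frac{|F|}{M(h',d-s+1,k)}.\qedhere
\]
\end{proof}

The repeated removal of private attributes in the next proof follows Tuza's treatment of set-pair systems \cite{Tuz}.

\begin{lemma}\label{Llow}
$h^R_{ESR}(n,d,k)\ge\ell_3(n,d,k)$.
\end{lemma}

\begin{proof}
Let $S$ be $SR$-reduced with parameters $n,d,k$, and put $h=h_{ESR}(S)\ge d$. Start with $F_0=S$ and $B_1=A(S)$. For $s=1,2,\ldots$, let $F_s$ be an inclusion-minimal subset of $F_{s-1}$ whose rules together contain all attributes of $B_s$. By minimality, each $r\in F_s$ has an attribute $z_s(r)\in B_s$ that is private in $F_s$. Put $B_{s+1}=B_s\setminus\{z_s(r):r\in F_s\}$.

A rule $r\in F_s$ has $s$ distinct attributes $z_1(r),\ldots,z_s(r)$, all private in $F_s$. Hence $F_{d+1}=\emptyset$, and so $B_{d+1}=\emptyset$. By Lemma \ref{Lpriv},
\[
n=\sum_{s=1}^d|F_s|\le N_3(h,d,k).\qedhere
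\]
\end{proof}

For the upper bound, we adapt the monotone address function \cite{Weg} to many values and to a prescribed maximum rule length.

\begin{lemma}\label{Lcon}
Let $w\ge1$ and $0\le j\le d-1\le m$ be integers, and put
\[
L(w,m,j)=m+w\left(\binom mjk^j-\binom{d-1}j+1\right).
\]
If $n\le L(w,m,j)$, then $h^R_{ESR}(n,d,k)\le m+w$.
\end{lemma}

\begin{proof}
If $n\le m+w$, use Lemma \ref{Lold}. Let $n>m+w$. A \emph{pattern} is a consistent set of equations $a_i=\delta$ with $1\le i\le m$ and $\delta\in E_k$. The \emph{addresses} are the pattern $C_0=\{a_1=0,\ldots,a_{d-1}=0\}$ and all patterns of size $j$ not contained in $C_0$. There are $\binom mjk^j-\binom{d-1}j+1$ addresses, and none contains another. Call a pattern \emph{blocking} if it is inclusion-minimal among the patterns that properly contain an address. Its size is $j+1$ or $d$.

Distribute $a_{m+1},\ldots,a_n$ among the addresses, giving at most $w$ attributes to each and at least one to $C_0$. Let $S$ consist of the rules with decision $0$ whose sets of equations are
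\begin{itemize}
\item the blocking patterns;
\item the sets $C\cup\{a=\delta\}$, where $a$ was given to the address $C$ and $\delta\in E_k$.
\end{itemize}
Blocking patterns are pairwise incomparable, and none is contained in an address. In a rule of the second kind, the equation $a=\delta$ belongs to no other rule. So $S$ is $SR$-reduced. Also, $d(S)=d$ and $k(S)=k$.

We check that $a_1,\ldots,a_m$ occur in $S$. If $j=m$, then $m=d-1$ and they occur in $C_0$. If $C_0$ is the only address, then $C_0\cup\{a_i=0\}$ is blocking for $d\le i\le m$. In the remaining case, there is an address of size $j<m$. All its extensions by one equation are blocking, and together they involve $a_1,\ldots,a_m$. Thus $n(S)=n$.

The e-tree first queries $a_1,\ldots,a_m$. Let $C$ be the pattern formed by the answers other than $*$. If $C$ properly contains an address, then a rule of the first kind is confirmed. If $C$ contains no address, then all rules are refuted. If $C$ is an address, then all rules are refuted except the rules of the second kind arising from $C$, and at most $w$ further queries decide these. Hence $h_{ESR}(S)\le m+w$.
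\end{proof}

\begin{lemma}\label{Lup}
Let $c=1$ if $k\ge2$, and $c=2$ if $k=1$. Then $h^R_{ESR}(n,d,k)\le\ell_3(n,d,k)+c$.
\end{lemma}

\begin{proof}
If $d=1$, then $\ell_3(n,d,k)=n$ and Lemma \ref{Lold} applies. Let $d\ge2$, $h=\ell_3(n,d,k)$, and $N=N_3(h,d,k)$. Let $L$ be the maximum of $L(w,m,j)$ over the triples allowed in Lemma \ref{Lcon} with $w+m=h+c$. Since $n\le N$, it suffices to prove that $N\le L$. Taking $j=d-1$ gives
\begin{equation}\label{LG1}
L\ge k^{d-1}G(h+c,d-1).
\end{equation}
Put $b_t=\max_i\binom tik^i$. Call $w\binom mjk^j$ the \emph{value} of a triple $(w,m,j)$ with $w\ge1$ and $0\le j\le m$. Then $M(h,d,k)$ is the largest value with $w+m=h$ and $j<d$. If $k\ge2$ and $w\ge2$, the replacement
\begin{equation}\label{move}
(w,m,j)\mapsto(w-1,m+1,j+1)
\end{equation}
does not decrease the value. Note also that the ratio of consecutive terms of the sequence $\binom{h-1}ik^i$ is $k(h-1-i)/(i+1)$, which decreases with $i$.

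\smallskip
\emph{Case 1: $k\ge2$ and $k(h-d+1)>d-1$.} In a triple with $w+m=h$ and $j<d-1$, we can increase $j$ without decreasing the value: use (\ref{move}) if $w\ge2$, and keep $m=h-1$ if $w=1$. So $M(h,d,k)=k^{d-1}G(h,d-1)$. The condition of this case persists when $(h,d)$ is replaced with $(h-i,d-i)$. By Lemma \ref{LG}(a) and (\ref{LG1}),
\[
N=\sum_{i=0}^{d-1}k^{d-1-i}G(h-i,d-1-i)\le k^{d-1}G(h+1,d-1)\le L.
\]

\emph{Case 2: $k\ge2$ and $k(h-d+1)\le d-1$.} By (\ref{move}), every triple with $w+m=t$ has value at most $b_{t-1}$. Since $b_{t+1}\ge2b_t$, we get $N\le2b_{h-1}$. In this case, $b_{h-1}=\binom{h-1}ik^i$ for some $i\le d-2$. Using $d\le h$, we obtain
\[
L\ge L(1,h,i+1)\ge\binom h{i+1}k^{i+1}-\binom{h-1}{i+1}\ge\binom{h-1}ik^{i+1}\ge2b_{h-1}\ge N.
\]

\emph{Case 3: $k=1$ and $h\ge2d$.} Consider a triple with $w+m=h$ and $j<d-1$. If $m\ge2j+1$, replace it with $(w,m,j+1)$. Otherwise $w\ge h-2j\ge4$, and we replace it with $(w-2,m+2,j+1)$. Neither replacement decreases the value; for the second, use $\binom{m+2}{j+1}\ge2\binom mj$. So $M(h,d,1)=G(h,d-1)$, and the same argument applies to each pair $(h-i,d-i)$. Lemma \ref{LG}(b) and (\ref{LG1}) give $N\le G(h+2,d-1)\le L$.

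\smallskip
\emph{Case 4: $k=1$ and $h<2d$.} Here $b_t=\binom t{\lfloor t/2\rfloor}$. The ratio $b_{t+1}/b_t$ equals $2$ for odd $t$ and lies in $[3/2,2)$ for even $t\ge2$. Consequently, for $t\ge3$, we have $b_t\ge3b_{t-2}$, and every triple with $w+m=t$ has value at most
\[
\max_{1\le w\le t}wb_{t-w}=\max\{t,2b_{t-2}\}\le2b_{t-2}+1\le b_t-b_{t-2}+1 .
\]
For $t=1,2$, the value is at most $t$. Summing over $t\le h$ gives
\[
N\le b_h+b_{h-1}+h-2.
\]
Put $q=\lfloor h/2\rfloor\le d-1$. If $q=d-1$, then $L\ge L(2,h,q)=h+2b_h\ge N$. If $q\le d-2$, then
\[
L\ge L(1,h+1,q+1)\ge h+\binom{h+1}{q+1}-\binom{h-1}{q+1}=h+b_h+b_{h-1}\ge N.\qedhere
\]
\end{proof}

\subsection{Theorem on Lower Bounds}

\begin{theorem}\label{T1}
Let $n,d,k$ be positive integers with $d\le n$. Then the following statements hold.

(a) For the problems $AR$ and $EAR$,
\[
h_{AR}(n,d,k)=h_{EAR}(n,d,k)=\max\left\{d,\ d-1+\left\lceil\frac{n-\sum_{i=0}^{d-2}k^i}{k^{d-1}}\right\rceil\right\}.
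\]

(b) For the problem $EAD$ and $AD$-reduced systems,
\[
h^R_{EAD}(n,d,k)=\min\left\{h\in\mathbb Z:\ h\ge d,\ \sum_{j=1}^d\binom hjk^{j-1}\ge n\right\}.
\]

(c) For the problem $ESR$ and $SR$-reduced systems, with $\ell_3$ from Definition \ref{Dl},
\[
\ell_3(n,d,k)\le h^R_{ESR}(n,d,k)\le\ell_3(n,d,k)+
\begin{cases}1,&\text{if }k\ge2,\\ 2,&\text{if }k=1.\end{cases}
\]
\end{theorem}

\begin{proof}
Statement (a) is Lemma \ref{LAR}, with the inequality $N_1(h,d,k)\ge n$ solved for $h$. Statement (b) is Lemma \ref{LAD}. Lemmas \ref{Llow} and \ref{Lup} give (c).
\end{proof}

\begin{corollary}
Fix $d\ge2$ and $k\ge1$, and put $\lambda=(d!\,n/k^{d-1})^{1/d}$. As $n\to\infty$,
\[
h^R_{EAD}(n,d,k)=\lambda+O(1),\qquad
h^R_{ESR}(n,d,k)=\Big(\frac d{d-1}\Big)^{(d-1)/d}\lambda+O(1).
\]
\end{corollary}

\begin{proof}
We have $N_2(h,d,k)=k^{d-1}h^d/d!+O(h^{d-1})$. The maximum of $(1-x)x^{d-1}$ on $[0,1]$ is $\frac1d(1-\frac1d)^{d-1}$, and $G(h,j)=O(h^{d-1})$ for $j<d-1$. Hence
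\[
N_3(h,d,k)=\Big(1-\frac1d\Big)^{d-1}\frac{k^{d-1}h^d}{d!}+O(h^{d-1}).
\]
It remains to invert these estimates and apply Theorem \ref{T1}.
\end{proof}

\begin{remark}
According to \cite{DM}, the bounds (\ref{old1}) were obtained for $AR$ in \cite{M98} and announced for $EAR$ in \cite{M01}. The cases $d=1$ and $k=1$ of statement (a), where the value is $n$, belong to Theorem 2 of \cite{DM}. Lemma \ref{LAR} refines the averaging argument and the construction used there.
\end{remark}

\begin{remark}
Let $n=10^6$, $d=3$, and $k=2$. The bounds (\ref{old1}) place $h_{AR}$ and $h_{EAR}$ between $125000$ and $250003$; both equal $250002$. The bounds (\ref{old2}) place $h^R_{EAD}$ and $h^R_{ESR}$ between $60$ and $378$; Theorem \ref{T1} gives $h^R_{EAD}=115$ and $h^R_{ESR}\in\{150,151\}$.
\end{remark}

\section{Conclusion}\label{S5}

Together with the results of \cite{DM}, Theorem \ref{T1} gives the exact values of nine of the ten unimprovable lower bounds considered there. The tenth, $h^R_{ESR}(n,d,k)$, is now known with additive error at most $1$ for $k\ge2$ and at most $2$ for $k=1$. We have not found its exact value, and this question remains open.

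\begin{thebibliography}{99}

\bibitem{Bol}
Bollob\'as, B.: On generalized graphs.
Acta Math. Acad. Sci. Hungar. \textbf{16}, 447--452 (1965)

\bibitem{DM}
Durdymyradov, K., Moshkov, M.: Bounds on depth of decision trees derived from decision rule systems.
arXiv:2302.07063 (2023)

\bibitem{Book1}
Durdymyradov, K., Moshkov, M., Ostonov, A.: Decision Trees Versus Systems of Decision Rules: A Rough Set Approach.
Springer (2024)

\bibitem{Book2}
Durdymyradov, K., Moshkov, M., Ostonov, A.: Transforming Decision Rule Systems into Decision Trees: Syntactic Approach.
Springer (2026)

\bibitem{IKLLS}
Iarovikova, E., Kupavskii, A., Liu, H., Lobatskii, I., Shubin, Y.: Ground sets of intersecting set-pair systems and maximal intersecting families.
arXiv:2611.36499 (2026)

\bibitem{Lov}
Lov\'asz, L.: Flats in matroids and geometric graphs.
In: Combinatorial Surveys, pp. 45--86. Academic Press (1977)

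\bibitem{M98}
Moshkov, M.: Some relationships between decision trees and decision rule systems.
In: RSCTC'98, \emph{Lecture Notes in Computer Science}, vol. 1424, pp. 499--505. Springer (1998)

\bibitem{M01}
Moshkov, M.: On transformation of decision rule systems into decision trees (in Russian).
In: Proceedings of the Seventh International Workshop Discrete Mathematics and its Applications, Part 1, pp. 21--26. Moscow State University (2001)

\bibitem{Tuz}
Tuza, Z.: Critical hypergraphs and intersecting set-pair systems.
J. Combin. Theory Ser. B \textbf{39}, 134--145 (1985)

\bibitem{Weg}
Wegener, I.: The critical complexity of all (monotone) Boolean functions and monotone graph properties.
Inf. Control \textbf{67}, 212--222 (1985)

\bibitem{Wel}
Wellens, J.: Relationships between the number of inputs and other complexity measures of Boolean functions.
Discrete Analysis (2022). arXiv:2005.00566

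\end{thebibliography}

\end{document}
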